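# SENSITIVITY OF THE OPTIMAL PARTITION TO ALL DATA OF A LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix, right-hand sides and costs of a linear program are moved together along a line, and we determine the optimal partition for all sufficiently small positive steps. We construct a sequence of differential linear programs, each with the dimensions of the original. If the change in the matrix has rank $\rho$, program number $2\rho+2$ is solvable exactly when the perturbed program is, and the two then have the same optimal partition. The sequence also determines the perturbed optimal value. No regularity, nondegeneracy or boundedness is assumed. For every $\rho$ there are examples in which the earlier programs of the sequence do not determine the partition. For monotone linear complementarity problems with a matrix change of rank $r$, a similar sequence gives the new tripartition after $2r+2$ steps if there are solutions that stay bounded, and a rescaled version does so after $4r+2$ steps whenever solutions exist.

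**Key words.** Linear programming, optimal partition, sensitivity analysis, matrix perturbation, marginal values, linear complementarity.

## 1. Introduction

Given an $m\times n$ matrix $A$, a column vector $b$, a row vector $c$ and a direction $h=(\delta A,\delta b,\delta c)$, we study the programs

$$P(\theta):\ Min\{(c+\theta\delta c)x:\ x\ge0,\ (A+\theta\delta A)x\ge b+\theta\delta b\},$$
$$D(\theta):\ Max\{\pi(b+\theta\delta b):\ \pi\ge0,\ \pi(A+\theta\delta A)\le c+\theta\delta c\}.$$

Write $z(\theta)$ for the optimal value and $\rho$ for the rank of $\delta A$. Our questions concern small $\theta>0$:

- Does $P(\theta)$ have an optimal solution, and with which optimal partition?
- Can this be read from ordinary linear programs no larger than $P(0)$? How many are needed?
- What do those programs say about $z(\theta)$, and about the sizes of levels and prices?
- What remains true for a convex quadratic objective?

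When only $b$ or only $c$ moves, one auxiliary program over an optimality region gives the new partition [1, 14]. Greenberg's Optimal Partition Perturbation Theorem [12, Theorem 3.6] moves both and uses two such programs, which come from Mills' formula for the marginal value [17]. This kind of analysis was later carried to convex quadratic programs [4, 10]. The matrix is fixed in all of these partition results.

When the matrix moves, the optimal value can jump and optimal solutions can escape to infinity. Greenberg [13] and Mehanfar and Ghaffari-Hadigheh [16] study ranges over which a known partition stays optimal. Freund [9] expands the optimal value from optimal bases. Jeroslow [15] and Filar, Altman and Avrachenkov [8] run the simplex method on rational functions or series. Limiting linear programs are constructed in [20, 3] under boundedness, rank and Slater-type conditions. For rational data, Chatterjee, Oliu-Barton and Saona [5] give polynomial-time algorithms for polynomially perturbed matrix games, obtain the form of their value functions, and translate these results to linear programs.

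We construct programs $LP_0=P(0),LP_1,LP_2,\ldots$, all of the same size, and prove for arbitrary data that $LP_{2\rho+2}$ answers the first question (Theorem 3.3). The programs up to that one also determine $z(\theta)$ exactly (Theorem 3.4). For $\rho=0$ this gives two differential programs and a quadratic value function, as in [12]. We know of no earlier bound that depends only on the rank. The number $2\rho+2$ is best possible for this sequence (Theorem 4.1), although we claim no lower bound for other methods.

Several ingredients have known sources. Dividing dependent rows by $\theta$ is a standard device in singular perturbation [20]. Rescaling the coordinates that are forced to be small is the idea of Chubanov's method [6], and our scaling exponents resemble the tropical central path [2]. The quantity $\kappa$ below is an analogue of the logarithm of the circuit imbalance [7]. Comparing an index that is never rescaled with one that is always rescaled follows Ohlmann's analysis [18] of the Gurvich–Karzanov–Khachiyan algorithm for mean-payoff games.

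Section 2 collects the facts about series and subspaces that we need. Section 3 constructs the programs and proves the main theorems. Section 4 compares them with rim analysis and proves that the count is sharp. Section 5 treats quadratic programs.

## 2. Terms and Concepts

A linear program is *solvable* if it has an optimal solution. The direction $h$ is *admissible* if $P(\theta)$ is solvable for all sufficiently small $\theta>0$. We do not require $P(0)$ to be solvable.

Adding surplus variables $s$ puts a program in the form $Min\{\gamma y: Hy=\beta,\ y\ge0\}$, where $y=(x,s)$. Its reduced costs are $d=\gamma-\pi H$. By the Goldman–Tucker theorem [11], a solvable program has an optimal pair with $y_j+d_j>0$ for every $j$. The supports $B$ of $y$ and $N$ of $d$ in such a *strictly complementary* pair form the *optimal partition*.

For a subspace $\Lambda\subseteq R^E$, let $\sigma(\Lambda)$ be the largest support of a nonnegative vector in $\Lambda$. Applied with zero costs and right-hand sides, the same theorem says that

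$$\sigma(\Lambda)\text{ and }\sigma(\Lambda^\perp)\text{ partition }E.\tag{2.1}$$

We write $v|_C$ for the vector that equals $v$ on $C$ and is zero elsewhere. A *circuit* of $\Lambda$ is a minimal nonempty support of a vector in $\Lambda$. Being equal or lying in a common circuit is an equivalence relation on $E$ [19, Chapter 4], and its classes are the *components* of $\Lambda$. The vectors supported on circuits span $\Lambda$. Hence, if $C$ is a union of components, both $\Lambda$ and $\Lambda^\perp$ are closed under $v\mapsto v|_C$.

Let $K$ be the field of convergent real Laurent series in $\theta$ with finitely many negative powers. It is ordered by the sign for small $\theta>0$. The *order* of a series, denoted ord, is its lowest exponent, with $\operatorname{ord}0=\infty$. A vector or matrix is *bounded* if its entries have nonnegative order.

Let $L=\ker G\subseteq K^E$, where $G$ has full row rank. A *tableau* is a matrix $G_J^{-1}G$, where $J$ is a basis of columns. Define

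$$\kappa(L)=\text{the greatest order of a nonzero entry of a tableau}.$$

If $G$ is polynomial, Cramer's rule bounds $\kappa(L)$ by the greatest degree of a maximal minor. A minor of $G_0+\theta G_1$, with $G_0,G_1$ real, has degree at most $\operatorname{rank}G_1$. Therefore

$$\kappa(\ker(G_0+\theta G_1))\le\operatorname{rank}G_1.\tag{2.2}$$

A *weight vector* is a vector $w\in(\frac12Z)^E$. Half-integers occur only in Section 5. Put $\theta^{-w}v=(\theta^{-w_e}v_e)_{e\in E}$, and define the *limit space*

$$\Lambda(w)=\{(\theta^{-w}v)(0):\ v\in L+\theta^{1/2}L,\ \ \theta^{-w}v\text{ bounded}\}.$$

Adding the same half-integer or integer to all weights leaves $\Lambda(w)$ unchanged. The two summands of $v$ cannot cancel. Thus, discarding the summand in $\theta^{1/2}L$ preserves boundedness, keeps the limit at indices of integer weight, and makes it zero at the others.

**LEMMA 2.1.** *Let $w$ be a weight vector.*

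*(1) $\Lambda(w)$ has the dimension of $L$, and $\Lambda(w)^\perp$ is the limit space of $L^\perp$ for the weights $-w$.*

*(2) If $e$ and $f$ lie in one component of $\Lambda(w)$, then $w_e-w_f$ is an integer and $|w_e-w_f|\le\kappa(L)$.*

*Proof.* Let $G^w=G\operatorname{diag}(\theta^{w_e})$. Choose a basis whose minor in $G^w$ has least order. By Cramer's rule its tableau $[I\ X]$ is bounded. The values at zero of the bounded vectors in its kernel and its row space form the kernel and the row space of $[I\ X(0)]$. This proves (1).

Let $e\ne f$ lie in a circuit. Remove $f$ from the circuit and extend the rest to a basis $J$ of $[I\ X(0)]$. The tableau of $G^w$ for $J$ is bounded, and its entry in row $e$ and column $f$ is nonzero at $\theta=0$. That entry is $\theta^{w_f-w_e}$ times the corresponding entry for $G$. The latter therefore has order $w_e-w_f$. Exchanging $e$ and $f$ completes the proof of (2). □

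By (1), if a system of equations for $\theta^{-w}L$ is bounded and has full row rank at $\theta=0$, then setting $\theta=0$ gives equations for $\Lambda(w)$. The next lemma compares two neighboring limit spaces.

**LEMMA 2.2.** *Let $w'=w+\alpha$, where $\alpha_e\in\{0,\frac12,1\}$ and $w_e$ is an integer whenever $\alpha_e\ne\frac12$. Put $E_a=\{e:\alpha_e=a\}$. For $a\in\{0,\frac12,1\}$,*

$$\{v|_{E_a}: v\in\Lambda(w),\ v_e=0\text{ if }\alpha_e>a\}=\{v|_{E_a}: v\in\Lambda(w'),\ v_e=0\text{ if }\alpha_e<a\}.$$

*Proof.* Let $v=\tilde v(0)$ be as on the left, where $\tilde v$ is bounded and $\theta^w\tilde v\in L+\theta^{1/2}L$. If $a=0$, discard the summand in $\theta^{1/2}L$. Whenever $\alpha_e>a$, the order of $\tilde v_e$ is positive, and it is an integer if $\alpha_e-a=1$. Hence the vector $(\theta^{a-\alpha_e}\tilde v_e)$ is bounded. Its value at zero lies in $\Lambda(w')$, agrees with $v$ on $E_a$, and vanishes where $\alpha_e<a$. For the reverse inclusion, replace $(w,\alpha,a)$ by $(w',1-\alpha,1-a)$. □

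The last two lemmas produce solutions over $K$ from real ones.

**LEMMA 2.3.** *Let $w^k$ be weight vectors that are integral and independent of $k$ on $S\subseteq E$, and tend to infinity outside $S$. Suppose a real vector $a$, supported on $S$, belongs to every $\Lambda(w^k)$. Then some $v\in L$, supported on $S$, satisfies $(\theta^{-w^k}v)(0)=a$.*

*Proof.* Choose $v^k\in L$ with $(\theta^{-w^k}v^k)(0)=a$. Fix a $K$-linear right inverse $\Phi$ of the restriction map from $L$ onto $L|_{E\setminus S}$. The vector $v^k-\Phi(v^k|_{E\setminus S})$ lies in $L$ and is supported on $S$. The orders of the entries of the subtracted vector tend to infinity, so any large $k$ will do. □

**LEMMA 2.4.** *Suppose a system $Gv=g$, $v\ge0$, with polynomial data and of any rank, has real solutions along a sequence $\theta_i\downarrow0$. Then it has a solution over $K$ whose entries are polynomials divided by one minor of $G$. This solution can be taken bounded if the real solutions are bounded.*

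*Proof.* At each $\theta_i$, take a basic solution that minimizes the sum of the coordinates. Along a subsequence, these are given by Cramer's rule from one square submatrix. The resulting rational functions satisfy the system along that subsequence, hence over $K$. They are bounded if they are bounded along it. □

## 3. The Optimal Partition When All Data Vary

We begin with a rescaling process for a subspace $L\subseteq K^E$. Starting from $w^0=0$, define

$$\Lambda_k=\Lambda(w^k),\qquad S_k=\sigma(\Lambda_k),\qquad w^{k+1}_e=\begin{cases}w^k_e&e\in S_k,\\ w^k_e+1&e\notin S_k.\end{cases}\tag{3.1}$$

The sets $S_k$ need not be nested, but they stop changing after $\kappa(L)$ steps.

**LEMMA 3.1.** *Let $\ell\ge\kappa(L)$ be an integer.*

*(1) $S_k=S_\ell$ for all $k\ge\ell$.*

*(2) Some nonnegative $v\in L$ has support $S_\ell$ and satisfies $\operatorname{ord}v_e=w^\ell_e$ there.*

*(3) Every bounded nonnegative $v\in L$ satisfies $\operatorname{ord}v_e\ge w^k_e$ for all $e$ and $k$.*

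*Proof.* Write $S_k^c=E\setminus S_k$. By Lemma 2.1(1) and (2.1), the same process applied to $L^\perp$ has weights $k-w^k$, limit spaces $\Lambda_k^\perp$ and supports $S_k^c$. Lemma 2.2 with $a=0$, applied to both processes, gives

$$\Lambda_{k+1}|_{S_k}=\{v\in\Lambda_k: v\text{ is supported on }S_k\},\tag{3.2}$$
$$\Lambda_{k+1}^\perp|_{S_k^c}=\{v\in\Lambda_k^\perp: v\text{ is supported on }S_k^c\}.\tag{3.3}$$

We claim that the support of every nonzero nonnegative $v\in\Lambda_k$ contains an index $e$ with $w_e^{k+1}=0$. For $k=0$, any index in the support qualifies. Assume the claim for $k$, and let $v\in\Lambda_{k+1}$ be nonzero and nonnegative. By (3.3), $v$ is orthogonal to a vector that is positive on $S_k^c$, so $v|_{S_k}\ne0$. By (3.2), $v|_{S_k}\in\Lambda_k$, so its support contains an index $e$ with $w^{k+1}_e=0$. Since $v_e>0$, we have $e\in S_{k+1}$ and $w_e^{k+2}=0$. This proves the claim.

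By symmetry, the support of every nonzero nonnegative vector in $\Lambda_k^\perp$ contains an index $f$ with $w_f^{k+1}=k+1$.

Now let $k\ge\ell$, and let $C$ be a component of $\Lambda_{k+1}$. If $C$ meets $S_{k+1}$, it supports a nonzero nonnegative vector of $\Lambda_{k+1}$. If $C$ meets $S_k$, use (3.2) to choose $v\in\Lambda_{k+1}$ that is positive on $S_k$. Then $v|_C\in\Lambda_{k+1}$, and so $v|_{C\cap S_k}$ is a nonzero nonnegative vector of $\Lambda_k$. In either case, the claim gives $e\in C$ with $w_e^{k+1}=0$.

Symmetrically, if $C$ meets $S_{k+1}^c$ or $S_k^c$, it contains $f$ with $w_f^{k+1}=k+1$. Since $k+1>\kappa(L)$, Lemma 2.1(2) prevents $C$ from containing both $e$ and $f$. Thus $C$ lies in $S_k\cap S_{k+1}$ or in $S_k^c\cap S_{k+1}^c$. This proves (1).

It also shows that $S_\ell$ is a union of components of $\Lambda_{k+1}$ for every $k\ge\ell$. By (3.2) and induction, a nonnegative vector of $\Lambda_\ell$ with support $S_\ell$ belongs to all later $\Lambda_k$. Lemma 2.3 gives (2).

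For (3), suppose $\theta^{-w^k}v$ is bounded. Its value at zero is a nonnegative vector of $\Lambda_k$, so it vanishes outside $S_k$. The orders are integers, so $\theta^{-w^{k+1}}v$ is bounded too. □

We next realize this process by linear programs. A *family* is a program

$$F:\ Min\{\gamma y+\eta:\ Hy=\beta,\ y\ge0\}$$

whose data are polynomials in $\theta$, where $H$ is $m\times(n+m)$ and $H(0)$ has full row rank. The first family, $F_0$, is $P(\theta)$:

$$H=[A+\theta\delta A,\ -I],\quad \beta=b+\theta\delta b,\quad \gamma=(c+\theta\delta c,\ 0),\quad \eta=0.$$

Given $F_k$, the *$k$-th differential linear program*, $LP_k$, is $F_k$ at $\theta=0$.

- If $LP_k$ is solvable, let $(B_k,N_k)$ be its optimal partition, $z_k$ its optimal value, and $\pi^k$ any optimal price vector.
- Otherwise, let $B_k=\sigma(\ker H(0))$, let $N_k$ be its complement, and put $z_k=0$. This is the optimal partition of $LP_k$ with its costs and right-hand sides set to zero.

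Let $\Theta$ be the diagonal matrix with entries $1$ on $B=B_k$ and $\theta$ on $N=N_k$. Choose a nonsingular real matrix $\binom{U_1}{U_2}$ such that the rows of $U_2$ are a basis of the left null space of $H_B(0)$. Put $V=\binom{U_1}{\theta^{-1}U_2}$. The family $F_{k+1}$ has matrix $H'=VH\Theta$, and its other data are as follows:

$$\begin{array}{llll}
LP_k\text{ solvable:}&\beta'=V\beta,&\gamma'=\theta^{-1}(\gamma-\pi^kH)\Theta,&\eta'=\theta^{-1}(\eta+\pi^k\beta-z_k);\\[2pt]
LP_k\text{ unsolvable:}&\beta'=\theta V\beta,&\gamma'=\gamma\Theta,&\eta'=\theta\eta.
\end{array}$$

These data are polynomials. Indeed, $U_2H_B$ vanishes at zero, and in the solvable case so do $U_2\beta$, $(\gamma-\pi^kH)_B$ and $\eta+\pi^k\beta-z_k$. Also,

$$H'(0)=\begin{bmatrix}U_1H_B(0)&0\\ *&U_2H_N(0)\end{bmatrix}$$

has full row rank, because both diagonal blocks do. So $F_{k+1}$ is a family. Forming it takes only real row operations and shifts of coefficients, and raises degrees by at most one.

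For $\theta>0$, the feasible points of $F_k$ and $F_{k+1}$ correspond as follows:

$$\begin{array}{lll}
LP_k\text{ solvable:}&y=\Theta y',&\gamma y+\eta=z_k+\theta(\gamma'y'+\eta');\\[2pt]
LP_k\text{ unsolvable:}&y=\theta^{-1}\Theta y',&\gamma y+\eta=\theta^{-1}(\gamma'y'+\eta').
\end{array}\tag{3.4}$$

Following [11], define the *homogeneous space* of a program to be the set of $(y,t,d,g)$ such that, for some $\pi$,

$$Hy=t\beta,\qquad d=t\gamma-\pi H,\qquad g=\pi\beta-\gamma y.$$

We take it over $K$ for a family and over $R$ for a real program. It has dimension $m+n+1$, and its vectors satisfy $dy+tg=0$. Thus the support of a nonnegative vector contains at most one member of each pair $(y_j,d_j)$ and of $(t,g)$.

**LEMMA 3.2.** *Apply (3.1) to the homogeneous space $L$ of $F_0$. Then $\theta^{-w^k}L$ is the homogeneous space of $F_k$, and $\Lambda_k$ is that of $LP_k$. The set $S_k$ consists of the $y_j$ with $j\in B_k$, the $d_j$ with $j\in N_k$, and one more coordinate: $t$ if $LP_k$ is solvable, and $g$ if it is not.*

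*Proof.* Suppose the first assertion holds for $k$. If $(y,t,d,g)$ is bounded, so is $\pi$, because $H(0)$ has full row rank. Hence $\Lambda_k$ is contained in the homogeneous space of $LP_k$. The dimensions agree, so the spaces are equal.

If $LP_k$ is solvable, a strictly complementary pair with $t=1$ and $g=0$ has the stated support. If it is not, Farkas' lemma gives a nonnegative vector of $\Lambda_k$ with $t=0$ and $g>0$. By (2.1), there is also a vector of $\Lambda_k$ with $t=0$ in which $y$ and $d$ are nonnegative with supports $B_k$ and $N_k$. Adding a large multiple of the first vector to the second gives a nonnegative vector whose support contains the stated set. In both cases that set has one member of each pair, so it equals $S_k$.

Finally, substitution in the defining equations shows that the homogeneous spaces of $F_k$ and $F_{k+1}$ correspond under

$$\begin{array}{lll}
LP_k\text{ solvable:}&(y,t,d,g)=(\Theta y',\ t',\ \theta d'\Theta^{-1},\ \theta g'),&\pi=t\pi^k+\theta\pi'V;\\[2pt]
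LP_k\text{ unsolvable:}&(y,t,d,g)=(\Theta y',\ \theta t',\ \theta d'\Theta^{-1},\ g'),&\pi=\theta\pi'V.
\end{array}$$

In both cases, exactly the coordinates outside $S_k$ are divided by $\theta$. This gives the first assertion for $k+1$. □

Let $\ell=2\rho+2$. Let $u_k$ count the unsolvable programs among $LP_0,\ldots,LP_{k-1}$, and put $u=u_\ell$. Let $\nu_j$ count the $k<\ell$ for which $j\in N_k$.

**THEOREM 3.3 (FULL DATA PERTURBATION).** *For arbitrary $A,b,c$ and $h$, there exists $\theta^*>0$ with the following properties.*

*(1) If $LP_\ell$ is unsolvable, so is $P(\theta)$ for every $\theta\in(0,\theta^*)$.*

*(2) If $LP_\ell$ is solvable, so is $P(\theta)$ for every $\theta\in(0,\theta^*)$, and its optimal partition is $(B_\ell,N_\ell)$.*

*(3) In case (2), there is a strictly complementary pair over $K$ with*
$$\operatorname{ord}y_j=\nu_j-u\quad(j\in B_\ell),\qquad \operatorname{ord}d_j=\ell-\nu_j-u\quad(j\in N_\ell).$$
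*If any optimal pair over $K$ is $O(\theta^{-u'})$, with $u'$ a nonnegative integer, then $u'\ge u$. If $u'=u$, none of its coordinates has smaller order than the one displayed.*

*Proof.* In $F_0$, the last $m$ coordinates of $d$ are $\pi$. So $L$ is the graph of the linear map

$$(x,\pi,t)\mapsto\big(tc(\theta)-\pi A(\theta),\ \ A(\theta)x-tb(\theta),\ \ \pi b(\theta)-c(\theta)x\big),$$

where $A(\theta),b(\theta),c(\theta)$ are the perturbed data. The coefficient of $\theta$ in this map consists of the blocks $\delta A$ and $-\delta A^T$, bordered by one row and one column. Its rank is at most $2\rho+2$, so $\kappa(L)\le\ell$ by (2.2).

Lemma 3.1(2) gives a nonnegative $(y,t,d,g)\in L$ with support $S_\ell$. Choose $\theta^*$ so that its coordinates converge and keep their signs on $(0,\theta^*)$.

If $LP_\ell$ is unsolvable, then $g>0$ by Lemma 3.2. An optimal pair for $P(\theta)$ would give a nonnegative vector with $t=1$. The sum of the two vectors would violate $dy+tg=0$. This proves (1).

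If $LP_\ell$ is solvable, then $t>0$ and $g=0$. Hence $(y/t,d/t)$ is a strictly complementary pair with supports $B_\ell$ and $N_\ell$, which proves (2).

At step $\ell$, the weights of $y_j$, $d_j$ and $t$ are $\nu_j$, $\ell-\nu_j$ and $u$. This gives the displayed orders. For any optimal pair $(y,d)=O(\theta^{-u'})$, apply Lemma 3.1(3) to $\theta^{u'}(y,1,d,0)$ to obtain the rest of (3). □

The same programs determine the functional form of the optimal value.

**THEOREM 3.4 (OPTIMAL VALUE RECOVERY).** *If $h$ is admissible, then*

$$z(\theta)=\sum_{k=0}^{\ell}z_k\theta^{k-2u_k}+O(\theta^{\ell+1-2u}).$$

*For small $\theta>0$, $z$ is the only function with this expansion that has the form $p/q$, where $p$ and $q$ are polynomials, $\deg p\le\rho+2$, $\deg q\le\rho$, and $\theta^u$ divides $q$.*

*Proof.* By (3.4), $z(\theta)$ minus the sum equals $\theta^{\ell+1-2u}$ times the optimal value of $F_{\ell+1}$. Scale the vector from the preceding proof by $\theta^{-w^{\ell+1}}$. The result is bounded, and its $t$ coordinate has order zero. So $F_{\ell+1}$ has a bounded optimal solution, and the expansion follows.

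Some basis $J$ of $F_0$ is primal and dual feasible along a sequence $\theta_i\downarrow0$. Its solutions are rational in $\theta$, so it is optimal for all small $\theta>0$. Thus $z=p/q$, where

$$q=\det H_J,\qquad p=-\det\begin{bmatrix}H_J&\beta\\ \gamma_J&0\end{bmatrix}.$$

These have the stated degrees. The basic optimal pair is $O(\theta^{-\operatorname{ord}q})$, so $\operatorname{ord}q\ge u$ by Theorem 3.3(3).

If $\tilde p/\tilde q$ is a different function of this form, then $(p\tilde q-\tilde pq)/(q\tilde q)$ has order at most $2\rho+2-2u=\ell-2u$. The two functions therefore cannot share the expansion. □

*Example.* Take $Min\{-x:\ x\ge0,\ -x\ge-1,\ -\theta x\ge0\}$, for which $\rho=1$ and $\ell=4$. Up to row operations, the families are as follows.

| $k$ | objective | equations | $LP_k$ | $B_k$ |
|---|---|---|---|---|
| 0 | $-x$ | $x+s_1=1,\ \ \theta x+s_2=0$ | $z_0=-1$ | $\{x\}$ |
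| 1 | $s_1$ | $x+\theta s_1=1,\ \ x+s_2=0$ | infeasible | $\{s_1\}$ |
| 2 | $s_1$ | $x+s_1=1,\ \ x+s_2=0$ | $z_2=1$ | $\{s_1\}$ |
| 3, 4 | $-x$ | $\theta^{k-2}x+s_1=1,\ \ x+s_2=0$ | $z_k=0$ | $\{s_1\}$ |

Here $u=1$, and Theorem 3.4 gives $z(\theta)=z_0+z_2=0$, although $z(0)=-1$. The surplus $s_2$ is never active, so Theorem 3.3(3) assigns order $-1$ to its price. Indeed, the optimal prices are $\pi_1=0$ and $\pi_2\ge1/\theta$.

## 4. Relation to Rim Analysis

Suppose $P(0)$ is solvable, with optimality regions $P^*$ and $D^*$. In $LP_1$, the rows from $U_1$ confine the variables in $B_0$ to $P^*$. Fix those variables and dualize the minimization over the others. With multipliers $\lambda$ for the remaining rows, the vectors $\pi^0+\lambda U_2$ range over $D^*$. Thus $LP_1$ is a linear programming form of Mills' problem [17]:

$$\min_{x\in P^*}\ \sup_{\pi\in D^*}\ \{\delta c\,x+\pi\,\delta b-\pi\,\delta A\,x\}.$$

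For $\delta A=0$, this separates into the two programs of [12], namely $\delta P: Min\{\delta c\,x: x\in P^*\}$ and $\delta D: Max\{\pi\,\delta b:\pi\in D^*\}$. For admissible $h$, Theorem 3.4 then forces $u=0$ and gives $z(\theta)=z_0+z_1\theta+z_2\theta^2$.

Even in this case, the second step is needed. For $Min\{-\epsilon\theta x:\ x\ge0,\ -x\ge-\theta\}$ with $\epsilon=\pm1$, the solutions of $\delta P$ and $\delta D$ are $x^*=0$ and $\pi^*=0$ for both signs. Yet the perturbed solution is $x=\pi=\theta$ for $\epsilon=1$, and $x=\pi=0$ for $\epsilon=-1$. So the two programs in part (3) of [12, Theorem 3.6] cannot both be posed at the unperturbed data. They have to be applied in succession, as the note in its proof suggests.

The same phenomenon occurs for every rank.

**THEOREM 4.1 (SHARPNESS).** *For every $\rho\ge0$, there is a program with $m=n=\rho+1$ and two admissible directions, both with $\operatorname{rank}\delta A=\rho$, such that the following hold. For each $k\le2\rho+1$, the two programs $LP_k$ have the same feasible region and the same objective on it. The two optimal partitions for small $\theta>0$ differ from each other and from that of $LP_{2\rho+1}$.*

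*Proof.* Let $W$ be the Laplacian matrix of the path on $n=\rho+1$ vertices. It is tridiagonal, its entries next to the diagonal are $-1$, its row sums are zero, and its rank is $\rho$. Let $\epsilon_j=1$ for $j<n$, and let $\epsilon_n=\epsilon=\pm1$. With $\mathbf e_1$ the first unit vector, take

$$A=-I,\quad b=0,\quad c=0,\quad \delta A=-W\operatorname{diag}(\epsilon_j),\quad \delta b=-\mathbf e_1,\quad \delta c=-\epsilon_1\mathbf e_1^T.$$

Put $Y=I+\theta W\operatorname{diag}(\epsilon_j)$. With $x_0=1$ and $x_{n+1}=0$, the equations are

$$Y_{jj}x_j-\theta x_{j-1}-\theta\epsilon_{j+1}x_{j+1}+s_j=0,\qquad j=1,\ldots,n.$$

We show by induction that, for $k<2n$, $LP_k$ is solvable, does not depend on $\epsilon$, and has

$$B_k=\{x_j: j\le k\}\cup\{s_j: j\le k<2j\}.\tag{4.1}$$

Let $k\le2n$, and suppose this holds at all earlier steps. By (3.4), the variables of $F_k$ are obtained by dividing $x_j$ by $\theta^{\min(j,k)}$ and $s_j$ by $\theta^{\min(j,k)+\max(0,k-2j)}$. Make this substitution, divide row $j$ by $\theta^{\min(j,k)}$, and set $\theta=0$. Writing $[\cdot]$ for 1 if the condition holds and 0 otherwise, we get

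$$x_j+[k\le2j]\,s_j=[j\le k]\,x_{j-1}.\tag{4.2}$$

These equations have full row rank. By the remark after Lemma 2.1, with $x_0$ as a homogenizing variable, they are equivalent to those of $LP_k$.

To find the objective, put $i=\min(\lfloor k/2\rfloor,n-1)$. If $i=0$, put $\lambda_0=1$ and $f=0$. Otherwise, let $Y_{(i)}$ be the leading $i\times i$ block of $Y$, and put $\lambda=\theta\mathbf e_1^TY_{(i)}^{-1}$ and $f=-\theta\lambda_1$. Neither $\lambda$ nor $f$ depends on $\epsilon$, and the Neumann series gives $\lambda_j=\theta^j(1+O(\theta))$. Combining the first $i$ equations with multipliers $\lambda$ expresses the original objective as

$$f+\sum_{j=1}^{i}\lambda_js_j-\theta\epsilon_{i+1}\lambda_ix_{i+1}.$$

After the substitution, each $s_j$ in the sum has coefficient $\theta^k(1+O(\theta))$. The coefficient of $x_{i+1}$ has order $i+1+\min(i+1,k)$. This exceeds $k$ when $k<2n$, and equals $k$ when $k=2n$. By (3.4), the objective of $LP_k$ is therefore a constant independent of $\epsilon$, plus

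$$\sum_{j=1}^{i}s_j-[k=2n]\,\epsilon x_n.$$

Let $k<2n$. The optimal solutions are the nonnegative solutions of (4.2) with $s_j=0$ for $2j\le k$. All of them have $x_j=s_j=0$ for $j>k$. One of them has $x_j=1$ for $2j\le k$, and $x_j=s_j=x_{j-1}/2$ for $j\le k<2j$. This proves (4.1) and completes the induction.

For $k=2n=2\rho+2$, the equations give $x_j=1$ for $j<n$ and $x_n+s_n=1$. The program is solvable. Of $x_n$ and $s_n$, only $x_n$ is active if $\epsilon=1$, and only $s_n$ is active if $\epsilon=-1$. Both belong to $B_{2n-1}$. Theorem 3.3 completes the proof. □

## 5. Relation to Quadratic Programming

Adding a convex term $\frac12x^TQx$ to the objective leads to a linear complementarity problem with matrix $\begin{bmatrix}Q&-A^T\\A&0\end{bmatrix}$. We treat the general problem of order $n$,

$$LCP(\theta):\quad s=M(\theta)x+q(\theta),\quad x,s\ge0,\quad x^Ts=0.$$

The data are polynomial, and we assume *monotonicity*: $M(\theta)$ is positive semidefinite, not necessarily symmetric, for all small $\theta>0$.

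Write $v=(x,s)$, $\bar v=(s,x)$ and $\langle v,v'\rangle=\bar v^Tv'$. A bar on an index or a set of indices denotes the complementary index or set. A solvable monotone problem has a convex solution set, since any two solutions satisfy $0\le\langle v-v',v-v'\rangle=-2\langle v,v'\rangle\le0$. So there is a largest support $B$ of a solution. The sets $B$, $\bar B$ and the remainder $T$ form the *tripartition*. Strict complementarity can fail, and the indices in $T$ will be rescaled at half the rate of those in $\bar B$.

Let $L=\{(v,t): s=Mx+tq\}$ over $K$, and let $\kappa=\kappa(L)$. Start from $w^0=0$, put $\Lambda_k=\Lambda(w^k)$, and define

$$LCP_k:\quad (v,1)\in\Lambda_k,\quad v\ge0,\quad\langle v,v\rangle=0.$$

If it has no solution, the sequence stops. Otherwise, let $(B_k,\bar B_k,T_k)$ be its tripartition, and let $a^k$ be a solution with support $B_k$. Obtain $w^{k+1}$ by adding $0$ on $B_k\cup\{t\}$, $\frac12$ on $T_k$, and $1$ on $\bar B_k$. Thus $w^k_t=0$ and $w^k_e+w^k_{\bar e}=k$.

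To justify this definition, we check that $LCP_k$ is monotone. Put $\Lambda_k^0=\{v:(v,0)\in\Lambda_k\}$, and suppose $\Lambda_k$ has a vector with $t=1$. Then $\Lambda_k^0$ has dimension $n$, so it equals the limit space of $\{v: s=Mx\}$. Scaling multiplies $\langle v,v\rangle$ by $\theta^{-k}$, so this form is nonnegative on $\Lambda_k^0$.

We also have, whenever $\langle v,v\rangle=0$,

$$v\in\Lambda^0_k\iff\langle v,v'\rangle=0\ \text{ for all }v'\in\Lambda_k^0.\tag{5.1}$$

The forward implication is the Cauchy–Schwarz inequality. The reverse one holds because the form has signature $(n,n)$, so it cannot be nonnegative on a subspace of dimension $n+1$.

**LEMMA 5.1.** *Suppose $LCP_0,\ldots,LCP_k$ are solvable. Then $w^k$ is integral on $B_k\cup\bar B_k$. If also $k\ge2\kappa$, then $a^k$ solves $LCP_{k+1}$, and $B_{k+1}=B_k$.*

*Proof.* Call a nonzero nonnegative vector of $\Lambda_k^0$ that is supported on $B_k$ a *ray* of $LCP_k$. We prove the integrality by induction, together with the assertion that every ray has an index of weight zero in its support. Both hold for $k=0$.

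Assume both for $k$. Then Lemma 2.2 applies to the next step. Its case $a=0$ says that

$$\Lambda_{k+1}|_{B_k\cup\{t\}}\text{ is the set of vectors of }\Lambda_k\text{ supported on }B_k\cup\{t\}.\tag{5.2}$$

In particular, $\Lambda_{k+1}$ contains a vector $(a',1)$ with $a'|_{B_k}=a^k$.

Let $\Gamma$ be the space given by the case $a=\frac12$. It consists of the restrictions to $T_k$ of the vectors in $\Lambda_k$ that vanish on $\bar B_k$. Equally, it consists of the restrictions to $T_k$ of the vectors in $\Lambda_{k+1}$ that vanish on $B_k\cup\{t\}$. We have

$$v\in\Gamma,\ \ v\ge0,\ \ \langle v,v\rangle=0\ \implies\ v=0.\tag{5.3}$$

Otherwise, add to $(a^k,1)$ a small multiple of a vector of $\Lambda_k$ that represents $v$, and normalize $t$. The result is a solution with support larger than $B_k$.

Suppose $LCP_{k+1}$ is solvable and has a ray $v$ with $v|_{B_k}=0$. By (5.3), $v$ is supported on $\bar B_k$, so $\langle v,a'\rangle>0$. However, $a'-a^{k+1}\in\Lambda^0_{k+1}$, so (5.1) gives $\langle v,a'\rangle=\langle v,a^{k+1}\rangle=0$. This is a contradiction. Hence every ray $v$ of $LCP_{k+1}$ has $v|_{B_k}\ne0$, and this restriction is a ray of $LCP_k$ by (5.2). The weights on $B_k$ do not change, so the assertion about rays holds for $k+1$.

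Whether or not $LCP_{k+1}$ is solvable, let $C$ be the union of the components of $\Lambda_{k+1}$ that contain an index with $w^{k+1}_e=0$. Then $t\in C$, and by Lemma 2.1(2) the weights on $C$ are integers not exceeding $\kappa$.

Restrict $(a',1)$ to the complement of $C$ and apply (5.2). This gives $a^k|_{B_k\setminus C}\in\Lambda_k^0$. If that vector were nonzero, it would be a ray with no index of weight zero. Hence $B_k\subseteq C$. If $LCP_{k+1}$ is solvable, restricting $a^{k+1}$ to the complement of $C$ shows in the same way that $B_{k+1}\subseteq C$. So $w^{k+1}$ is integral on $B_{k+1}$, and therefore on $\bar B_{k+1}$. This completes the induction.

Now let $k\ge2\kappa$. Complementary weights sum to $k+1>2\kappa$, so $C$ contains no complementary pair. Thus $C=B_k\cup\{t\}\cup J$ for some $J\subseteq T_k$ with $J\cap\bar J=\emptyset$.

Suppose $J\ne\emptyset$. The second description of $\Gamma$ shows that $\Gamma|_J\subseteq\Gamma$. By (5.3), $\Gamma|_J$ contains no nonzero nonnegative vector. By (2.1), some $\xi\ge0$ with support $J$ is orthogonal to $\Gamma$.

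By the first description of $\Gamma$, $\xi$ is orthogonal to every vector of $\Lambda_k$ that vanishes on $\bar B_k$. We can therefore change $\xi$ on $\bar B_k$ so that $\xi\in\Lambda_k^\perp$. Now $\bar\xi$ is supported on $\bar J\cup B_k$, so $\langle\bar\xi,\bar\xi\rangle=0$. Also, $\langle\bar\xi,v\rangle=\xi^Tv=0$ for all $v\in\Lambda_k^0$. By (5.1), $\bar\xi\in\Lambda^0_k$. Its restriction to $T_k$ contradicts (5.3).

Hence $C=B_k\cup\{t\}$, and $(a^k,1)=(a',1)|_C\in\Lambda_{k+1}$. So $a^k$ solves $LCP_{k+1}$, and $B_k\subseteq B_{k+1}\subseteq C$ gives $B_{k+1}=B_k$. □

**THEOREM 5.2 (TRIPARTITION PERTURBATION).** *Let $M(\theta)=M_0+\theta\delta M$ be positive semidefinite for small $\theta>0$, let $q(\theta)=q_0+\theta\delta q$, and let $r=\operatorname{rank}\delta M$.*

*(1) $LCP(\theta)$ has solutions that stay bounded as $\theta\downarrow0$ if, and only if, $LCP_0,\ldots,LCP_{2r+2}$ are solvable. In that case, its tripartition for all small $\theta>0$ is that of $LCP_{2r+2}$.*

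*(2) Form the sequence with $\theta^rq(\theta)$ in place of $q(\theta)$. Then $LCP(\theta)$ is solvable for all small $\theta>0$ if, and only if, $LCP_0,\ldots,LCP_{4r+2}$ are solvable. In that case, its tripartition for all small $\theta>0$ is that of $LCP_{4r+2}$.*

*(3) For no $r$ can $2r+2$ be replaced by $2r+1$ in (1).*

*Proof.* (1) By (2.2), $2\kappa\le2r+2$. Suppose the stated problems are solvable. By Lemma 5.1, the sequence continues indefinitely, with a fixed set $B=B_{2r+2}$ and a common solution of support $B$. Apply Lemma 2.3 with $S=B\cup\{t\}$ and divide by $t$. This gives a bounded solution $v^*$ over $K$ with support $B$.

Conversely, suppose there are bounded real solutions. Fix their support along a sequence $\theta_i\downarrow0$. Lemma 2.4 then gives a bounded solution over $K$.

Let $v$ be any bounded solution over $K$, and suppose $\operatorname{ord}v_e\ge w^k_e$ for all $e$. Then $(\theta^{-w^k}v)(0)$ solves $LCP_k$, so $\operatorname{ord}v_e>w^k_e$ outside $B_k$. The excess is at least $\frac12$. On $\bar B_k$ it is at least 1, by the integrality in Lemma 5.1. By induction, every $LCP_k$ is solvable and $\operatorname{ord}v_e\ge w_e^k$ for all $k$. In particular, $v$ is supported on $B$.

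It remains to exclude a sequence $\theta_i\downarrow0$ with solutions that are not supported on $B$. We may assume that they have a common support. Scale each $(v,1)$ so that its positive coordinates are at least 1, and apply Lemma 2.4 to the linear system expressing these conditions. This gives a solution $v'$ over $K$ with that support. For large $j$, the convex combination $(1-\theta^j)v^*+\theta^jv'$ is a bounded solution that is not supported on $B$, a contradiction.

(2) Multiplying $q$ by $\theta^r$ multiplies the solutions by $\theta^r$ and preserves the tripartition. If solutions exist for small $\theta>0$, Lemma 2.4 gives one over $K$ whose denominator is a minor of $[-M(\theta)\ \ I]$. That minor has degree at most $r$, so the modified problem has a bounded solution. The maximal minors of $[-M(\theta)\ \ I\ \ {-\theta^rq(\theta)}]$ have degree at most $2r+1$, so now $2\kappa\le4r+2$. The proof of (1) applies with this bound.

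(3) Take $n=r+1$, $M_0=I$, $q_0=0$, $\delta q=-\mathbf e_1$ and $\delta M=W$, the path Laplacian. Suppose $B_i=\{x_j:2j\le i\}$ for all $i<k$. Then $x_j$ has weight $\min(j,k/2)$ at step $k$. Dividing row $j$ by $\theta^{\min(j,k/2)}$ and setting $\theta=0$ gives the equations of $LCP_k$:

$$[k\le2j]\,s_j=x_j-[2j\le k]\,x_{j-1},\qquad x_0=1.$$

Their only nonnegative complementary solution is $s=0$, $x_j=[2j\le k]$. So the formula for $B_k$ holds for all $k$, and $x_n$ first becomes active at $k=2r+2$. □

For a convex quadratic program, $r\le\operatorname{rank}\delta Q+2\rho$. We do not know whether $4r+2$ in part (2) is best possible.

## 6. Summary

For sufficiently small positive steps along a line in the data, we have shown the following.

- If the matrix of a linear program changes in a direction of rank $\rho$, differential program number $2\rho+2$ decides whether the perturbed program is solvable. If it is, that program gives the new optimal partition. No regularity is required.
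- For an admissible direction, the optimal values along the sequence, with the positions of any unsolvable programs, determine the optimal value function. Counting the inactive steps of each variable gives the orders of a strictly complementary solution.
- For every $\rho$, there are directions with different new partitions that the programs before number $2\rho+2$ cannot distinguish.
- For monotone complementarity problems with a matrix change of rank $r$, the new tripartition appears after $2r+2$ steps when some solutions stay bounded, and this count is sharp. After rescaling, $4r+2$ steps suffice without boundedness.
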